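# AN ALGEBRAIC CONVERGENCE RATE FOR FREE MATERIAL OPTIMIZATION WITH STRESS AND DISPLACEMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-load multidisciplinary free material optimization (MDFMO) on a polytope, with a fixed positive lower bound on the material matrix. Cost and constraints depend on the displacement and on integrals of a quadratic stress measure. These problems are nonconvex, and admissible materials may oscillate on all scales. We prove that the standard discretization, with design mesh size $\kappa$ and finite element mesh size $h\le\kappa$, approximates the global optimum with error $O(\kappa^s)$ for some $s>0$. No regularity of optimal designs is assumed, and the pointwise and volume bounds on the material are kept exactly. The state constraints are relaxed by $O(\kappa^s)$; for almost every feasible constraint level no relaxation is needed. The upper estimate holds for all $h\le\kappa$. So does the lower estimate if the stress measure is positive definite, while for the three-dimensional von Mises measure it requires $h\le\kappa^2$. The proof rests on a regularity estimate for optimal stresses whose exponent does not depend on the Lagrange multipliers.

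**Key words.** structural optimization, material optimization, state constraints, H-convergence, a priori error estimates

**AMS subject classifications.** 74P05, 74Q05, 49N60, 65N30

## 1. Introduction

In free material optimization the design variable is the whole elasticity tensor [4]. Compliance minimization is a convex problem [5], and its finite element approximation converges [16]. Displacement and stress constraints destroy this convexity. Haslinger, Kočvara, Leugering and Stingl [12] used H-convergence to prove that the resulting MDFMO problems still have solutions. They also proved convergence of subsequences of discrete solutions in an iterated limit: the state mesh is refined first, then the design mesh, and the penalty parameter tends to zero last. Their computations use one mesh for design and state.

This leaves two questions. How far is the discrete optimum from the true one? And can an optimizer on a single mesh profit from patterns that exist only in the finite element model? The approximation step in [12] replaces a design by its cell averages. It has no uniform rate, because the average of a fine laminate responds differently from the laminate.

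We bound both errors by a power of the mesh size, under the restrictions stated in Theorem 2.1. Every admissible design can be replaced by a piecewise constant one that uses no more material, has almost the same displacement, and has almost no larger stress integrals. Conversely, what a finite element model achieves is almost achieved by an admissible material in the exact model.

We know of no earlier a priori rate for such problems without further assumptions on the solution. For the identification of matrix coefficients, Deckelnick and Hinze [6] obtain rates under a source condition. Numerical homogenization treats arbitrary rough coefficients through adapted bases [17] or, for planar conductivity, through edge conductivities [8]. Gallistl and Peterseim [10] extract a piecewise constant tensor, whose ellipticity and accuracy have to be checked a posteriori. An error estimate in optimal design needs more than an accurate coarse coefficient. That coefficient must lie in the same admissible set, even where the bounds are active, and it must not increase the volume or the stress integrals.

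We therefore do not upscale the given design directly. Section 3 introduces an auxiliary problem whose solutions imitate it. Section 4 shows that the stress of such a solution is fractionally differentiable, and Section 5 deduces the results stated in Section 2.

The regularity proof combines a Caccioppoli inequality in the spirit of Evans [9] with hole filling [19] across scales. Related dimension estimates for singular sets of minimizers of quasiconvex integrals are due to Kristensen and Mingione [15] in the Lipschitz case, and recently to De Filippis, Kristensen, Mingione and Strong [7] without that restriction. Our local Dirichlet and Neumann tensors are those of Huet [14], and comparing subadditive quantities across scales is a central device of quantitative homogenization [2]. The difficulty here is degeneracy: the multipliers can have any relative size, and the estimates must be uniform in them.

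We write strains and stresses as vectors in $\mathbb R^{\bar N}$, $\bar N=N(N+1)/2$, and order symmetric matrices by $\preceq$. The symbol $\|\cdot\|$ denotes the $\mathcal L^2$ norm. Constants $C,c>0$, and those implied by $\lesssim$ and $\approx$, depend only on the data of Section 2.1 unless indicated.

## 2. The mathematical model and the main results

### 2.1. The model and its discretization

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a connected Lipschitz polytope. It is clamped on a nonempty union $\Gamma_0$ of closed polygonal parts of its faces. We assume that $\Omega\cup(\partial\Omega\setminus\Gamma_0)$ is regular in the sense of Gröger (see [11, 13]). Put $\mathcal V=\{u\in H^1(\Omega;\mathbb R^N): u=0\text{ on }\Gamma_0\}$ and fix a load $\ell\in\mathcal L^2(\partial\Omega;\mathbb R^N)$. For $\varepsilon>0$ let
$$\mathcal K=\{E\succeq\varepsilon I:\ \operatorname{Tr}E\le\bar\rho\},\qquad v(E)=\int_\Omega\operatorname{Tr}E,\qquad \mathcal E^\varepsilon=\{E\in\mathcal L^\infty(\Omega;\mathcal K):\ v(E)\le\bar v\}.$$

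We use conforming, shape regular, quasi-uniform meshes of simplices or parallelepipeds that resolve $\Gamma_0$. The set $\mathcal E^\varepsilon_\kappa\subset\mathcal E^\varepsilon$ consists of the designs that are piecewise constant on a mesh of size $\kappa$. The space $\mathcal V_h\subset\mathcal V$ consists of the continuous piecewise linear or multilinear functions on a mesh of size $h$, and $\mathcal V_0=\mathcal V$. The *$h$-state* of $E$ is the pair $(u,\sigma)$ with $u\in\mathcal V_h$, $\sigma=Ee(u)$ and
$$a_E(u,\varphi):=\int_\Omega Ee(u)\cdot e(\varphi)=\int_{\partial\Omega}\ell\cdot\varphi\qquad\forall\varphi\in\mathcal V_h .$$
Thus the $0$-state is the exact state.

Stress is measured by a matrix $M\succeq0$ whose kernel contains only hydrostatic stresses. The unit matrix and the plane-stress von Mises matrix are positive definite. The three-dimensional von Mises matrix is allowed, but singular.

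Fix $K_0>0$. Let $\mathcal O$ be the family of measurable sets $O\subset\Omega$ such that the $t$-neighborhood of $\partial O$ has measure at most $K_0t$ for all $t\le1$. Put $\|u\|_\star=\|u\|_{\mathcal L^2(\Omega)}+\|u\|_{\mathcal L^2(\partial\Omega)}$. We say that $(u',\sigma')$ *reproduces* $(u,\sigma)$ *up to* $\delta$ if
$$\|u'-u\|_\star\le\delta,\qquad \int_O\sigma'\cdot M\sigma'\le\int_O\sigma\cdot M\sigma+\delta\quad\forall O\in\mathcal O. \tag{2.1}$$

### 2.2. Main results

**THEOREM 2.1.** *There are $s>0$ and $C$ such that the following holds for $0\le h\le\kappa\le1$.*

*(i) For every $E\in\mathcal E^\varepsilon$ there is $E_\kappa\in\mathcal E^\varepsilon_\kappa$ with $v(E_\kappa)\le v(E)$ whose $h$-state reproduces the exact state of $E$ up to $C\kappa^s$.*

*(ii) Assume that $M$ is positive definite or that $h\le\kappa^2$. For every $E_\kappa\in\mathcal E^\varepsilon_\kappa$ there is $E\in\mathcal E^\varepsilon$ with $v(E)\le v(E_\kappa)$ whose exact state reproduces the $h$-state of $E_\kappa$ up to $C\kappa^s$.*

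Now let the cost $J$ and the constraints $g_1,\dots,g_n$ be functionals of the form
$$\Phi\Big(u,\int_{O_1}\sigma\cdot M\sigma,\dots,\int_{O_k}\sigma\cdot M\sigma,\ v(E)\Big),\qquad O_i\in\mathcal O .$$
Here $\Phi$ is nondecreasing in its real arguments and Lipschitz on bounded sets, with $u$ measured in $\|\cdot\|_\star$. This covers every example of a cost functional or state constraint in [12, §§2.4, 2.6]: compliance, tracking, linear displacement constraints and integral stress constraints. Define
$$j(t)=\inf\{J:\ E\in\mathcal E^\varepsilon,\ g_i\le t\ \ \forall i\}$$
using exact states. Define $j_{\kappa h}(t)$ in the same way using $\mathcal E^\varepsilon_\kappa$ and $h$-states.

**THEOREM 2.2.** *Let $h\le\kappa\le1$. With $C$ depending also on the functionals, the following holds.*

*(i) $j_{\kappa h}(t+C\kappa^s)\le j(t)+C\kappa^s$ for all $t$.*

*(ii) If $j(0)<\infty$, every global minimizer of the discrete penalized functional $J+\kappa^{-s}\sum_i(g_i)_+^2$ satisfies $J\le j(0)+C\kappa^s$ and $g_i\le C\kappa^{s/2}$.*

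*(iii) Assume that $M$ is positive definite or that $h\le\kappa^2$. Then $j(t+C\kappa^s)\le j_{\kappa h}(t)+C\kappa^s$ for all $t$. For almost every $t$ with $j(t)<\infty$,*
$$|j_{\kappa h}(t)-j(t)|\le C(t)\,\kappa^s\qquad\text{for all sufficiently small }\kappa .$$

### 2.3. Standard tools

Let $\Pi_h$ be the Scott–Zhang projection onto $\mathcal V_h$ [18], and let $\Pi_0$ be the identity. This projection is local and $W^{1,t}$-stable, and its local $H^1$ error is $O(h)$ on $H^2$. Let $\varphi\in\mathcal V_h$ and let $\zeta$ be Lipschitz. Freezing $\zeta$ on an element $\Omega_i$ with patch $\Omega_i^*$ gives
$$\|\nabla(1-\Pi_h)(\zeta\varphi)\|_{\Omega_i}\lesssim\|\nabla\zeta\|_{\mathcal L^\infty(\Omega_i^*)}\big(\|\varphi\|_{\Omega_i^*}+h\|\nabla\varphi\|_{\Omega_i^*}\big). \tag{2.2}$$
Let $\mathcal V^t$ denote the $W^{1,t}$ version of $\mathcal V$.

**LEMMA 2.3.** *There is $m\in(2,3]$, with conjugate exponent $m'$, such that the following holds for all $E\in\mathcal L^\infty(\Omega;\mathcal K)$, $h\ge0$ and $t\in\{m,m'\}$. If $\varphi\in\mathcal V_h$ solves $a_E(\varphi,\cdot)=\Lambda$ on $\mathcal V_h$, then $\|\varphi\|_{W^{1,t}}\lesssim\|\Lambda\|_{(\mathcal V^{t'})^*}$.*

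*Proof.* For $h=0$ this is the Meyers estimate of [13]. In general, consider the form
$$a_E(\Pi_h\varphi,\Pi_h\psi)+(\varphi-\Pi_h\varphi,\psi-\Pi_h\psi)_{H^1}.$$
It is uniformly bounded on $\mathcal V^t\times\mathcal V^{t'}$ for $3/2\le t\le3$ and uniformly coercive for $t=2$. The spaces $\mathcal V^t$ form a complex interpolation scale [11]. By Sneiberg's theorem (see the appendix of [3]), an operator that is bounded on such a scale and invertible at an interior point is invertible nearby, with range and bounds depending only on these norms. The solution with right-hand side $\Lambda\circ\Pi_h$ is the Galerkin solution. □

Since $m\le3$, functions in $W^{1,m'}$ belong to $\mathcal L^2$ and have $\mathcal L^2$ traces on Lipschitz hypersurfaces. Hence every state satisfies
$$\|u\|_{W^{1,m}}\lesssim1,\qquad\int_O|\nabla u|^2\lesssim|O|^{1-2/m}\quad\text{for measurable }O\subset\Omega. \tag{2.3}$$

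## 3. An auxiliary design problem

In Sections 3 and 4 we fix $h\ge0$, and we assume that $M$ is positive definite if $h>0$. All states are $h$-states.

### 3.1. The problem and its adjoint state

Fix $E^0\in\mathcal E^\varepsilon$ with state $(u^0,\sigma^0)$, and fix $\eta\in(0,\frac12]$. Let $\mathcal Q$ be the set of open cubes of the grid $\eta\mathbb Z^N$ that lie in $\Omega$. Put $\Sigma=\partial\Omega\cup\bigcup_{Q\in\mathcal Q}\partial Q$ and $s_Q(\sigma)=\int_Q\sigma\cdot M\sigma$. We minimize
$$\mathcal J(E)=\|u-u^0\|^2_{\mathcal L^2(\Sigma)}+\sum_{Q\in\mathcal Q}\big(s_Q(\sigma)-s_Q(\sigma^0)\big)_+^2+\eta^{2N+2}\|\sigma\|^2$$
over all $E\in\mathcal E^\varepsilon$ with $v(E)\le v(E^0)$.

A minimizer exists. For $h=0$ the admissible set is H-compact [12, Lemma 2.5] and $\mathcal J$ is H-lower semicontinuous. For $h>0$ use weak-* compactness, under which displacements converge strongly and stresses weakly. From now on $E$ is a minimizer, $(u,\sigma)$ is its state, and $e=e(u)$. Comparison with $E^0$ gives
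$$\|u-u^0\|_{\mathcal L^2(\Sigma)}+\max_Q\big(s_Q(\sigma)-s_Q(\sigma^0)\big)_+\lesssim\eta^{N+1}. \tag{3.1}$$

Put $H=\eta^{2N+2}I+2(s_Q(\sigma)-s_Q(\sigma^0))_+M$ on each $Q$, and $H=\eta^{2N+2}I$ elsewhere. On a given cube write $\mu=|H|$, so that $\eta^{2N+2}\le\mu\lesssim1$. The adjoint fields $z\in e(\mathcal V_h)$, $p$ and $q$ are defined by
$$p=z-2H\sigma,\qquad q=Ep,\qquad\int_\Omega q\cdot e(\varphi)=2\int_\Sigma(u-u^0)\cdot\varphi\quad\forall\varphi\in\mathcal V_h .$$
By Lemma 2.3, their $\mathcal L^m$ norms are $\lesssim\eta^{-C}$.

Let $E'$ be another design, with state $(u',\sigma')$ and strain $e'$. Write $\delta u=u'-u$, and similarly for the other quantities. We have $\int z\cdot\delta\sigma=0$ and $(a+t)_+^2\le a_+^2+2a_+t+t^2$. Therefore
$$\mathcal J(E')-\mathcal J(E)\le\int(q\cdot\delta e-p\cdot\delta\sigma)+\int\delta\sigma\cdot H\delta\sigma+\|\delta u\|^2_{\mathcal L^2(\Sigma)}+\sum_Q(\delta s_Q)^2. \tag{3.2}$$
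The first integral equals $-\int p\cdot(E'-E)e'$.

Two unit vectors can always be written as $\hat e=\cos\alpha\,n_++\sin\alpha\,n_-$ and $\hat p=\cos\alpha\,n_+-\sin\alpha\,n_-$ with orthonormal $n_\pm$. For $Y\succeq0$ and $y\ge\operatorname{Tr}Y$, with $Y_{\pm\pm}=n_\pm\cdot Yn_\pm$,
$$\hat p\cdot(y\,n_+n_+^\top-Y)\hat e=\cos^2\!\alpha\,(y-Y_{++})+\sin^2\!\alpha\,Y_{--}\ge0. \tag{3.3}$$

**LEMMA 3.1.** *$|p|\,|\sigma|=|q|\,|e|$ almost everywhere.*

*Proof.* Where $e,p\ne0$, apply (3.3) to their directions, with $Y=E-\varepsilon I$ and $y=\operatorname{Tr}Y$. Moving $E$ towards $\varepsilon I+y\,n_+n_+^\top$ preserves the trace. By (3.2) and minimality, the expression (3.3) vanishes almost everywhere. So either $\hat p=-\hat e$, or $Y$ is a multiple of $n_+n_+^\top$. In both cases $|E\hat e|=|E\hat p|$. □

### 3.2. Local averages

Let $r\ge2h$. Write $\bar f(x)$ for the mean of $f$ over $B_r(x)$, and $\bar{\bar f}$ for the mean taken twice. Put $\operatorname{Cov}(f,g)=\overline{f\cdot g}-\bar f\cdot\bar g$ and $\operatorname{Var}f=\operatorname{Cov}(f,f)$. On balls inside a cube $Q$,
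$$\operatorname{Cov}(\sigma,H\sigma)\gtrsim\mu\operatorname{Var}\sigma. \tag{3.4}$$
This is clear if $M$ is positive definite. Otherwise $h=0$ and $\operatorname{div}\sigma=0$. Then Nečas' inequality $\|\pi-\bar\pi\|\lesssim\|\nabla\pi\|_{H^{-1}}$ on the ball bounds the variance of the pressure $\pi$ by that of the deviator.

We also need averages that vary slowly. Let $k_r(x)=c_Nr(r^2+|x|^2)^{-(N+1)/2}$ be the Poisson kernel. On each $Q\in\mathcal Q$ extend $f|_Q$ periodically and set
$$G_f=k_r*|f|^2,\qquad V_f=G_f-|k_r*f|^2,\qquad O_f(x)=\sup_{B_r(x)}|\bar f-(k_r*f)(x)|^2 .$$
We have $r|\nabla k_r|\lesssim k_r$. Thus $G_f$ and $V_f$ change by bounded factors over distances $O(r)$. Up to constants, they dominate the mean square and the variance of $f$ on balls $B_{Cr}(x)$.

A *cut-off* is a Lipschitz function $\theta$ with values in $[0,1]$ that is supported in $\bigcup Q$ at distance at least $10r$ from $\Sigma$. With it we associate
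$$\mathsf S=\{x:\theta\not\equiv0\text{ on }B_{5r}(x)\},\qquad\mathsf S'=\{x\in\mathsf S:\theta\not\equiv1\text{ on }B_{5r}(x)\},$$
$$\omega(x)=\big(r\|\nabla\theta\|_{\mathcal L^\infty(B_{5r}(x))}+h/r\big)1_{\mathsf S}(x),\qquad Tf=\overline{\theta\bar f}-\bar\theta f,\qquad\tilde f=f+Tf .$$
The operator $T$ is symmetric and annihilates constants, and $\int g\cdot Tf=-\int\theta\operatorname{Cov}(f,g)$. Constants written $C_\theta$ may depend on a bound for $r|\nabla\theta|$.

Call $f$ *compatible* if $f\in e(\mathcal V_h)$. Call $g$ *balanced* if $\int g\cdot e(\varphi)=0$ for all $\varphi\in\mathcal V_h$ supported in a cube of $\mathcal Q$. The fields $e,z$ are compatible, while $\sigma,q$ and constants are balanced.

**LEMMA 3.2.** *Let $f=e(\psi)$ with $\psi\in\mathcal V_h$, and put $\varphi_f=-\Pi_h(\theta(\psi-\bar{\bar\psi}))$. Then $Tf=e(\varphi_f)+\chi_f$, where*
$$\overline{|\chi_f|^2}(x)\lesssim\omega(x)^2\inf_{a\in\mathbb R^{\bar N}}r^{-N}\int_{B_{5r}(x)}|f-a|^2. \tag{3.5}$$
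*For balanced $g$,*
$$\Big|\int g\cdot Tf\Big|+\Big|\int Tg\cdot e(\varphi_f)\Big|+\int|Tg||\chi_f|\le C_\theta\int\omega\sqrt{G_gV_f},\qquad\Big|\int Tg\cdot f\Big|\lesssim\|\omega\sqrt{G_g}\|\,\|f\|. \tag{3.6}$$

*Proof.* Let $\varphi_0=\theta(\psi-\bar{\bar\psi})$. Direct calculation gives
$$\chi_f(y)=-\frac1{|B_r|}\int_{B_r(y)}(\theta(x)-\theta(y))(f(y)-\bar f(x))\,dx+\operatorname{sym}\big((\psi-\bar{\bar\psi})\otimes\nabla\theta\big)-e(\varphi_0-\Pi_h\varphi_0).$$
This expression does not change when an affine map is subtracted from $\psi$. By Korn's and Poincaré's inequalities we may therefore assume that $\|\nabla\psi\|^2+r^{-2}\|\psi\|^2\lesssim\inf_a\|f-a\|^2$ on $B_{5r}(x)$. The first two terms then satisfy (3.5). For the third, freeze $\theta$ on each element as in (2.2), and use $\Pi_h\psi=\psi$ and $\|\nabla^2\bar{\bar\psi}\|_{B_{2r}}\lesssim r^{-1}\|\nabla\psi\|_{B_{5r}}$.

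For balanced $g$ we have $\int g\cdot Tf=\int g\cdot\chi_f$. This gives the first and the last estimate in (3.6). The second follows from the first, applied to $e(\varphi_f)=Tf-\chi_f$, whose local mean square is at most $C_\theta V_f$. The third follows from (3.5). □

**LEMMA 3.3.** *For every cut-off and every $E'\in\mathcal L^\infty(\Omega;\mathcal K)$,*
$$\|\delta u-\varphi_e\|_{H^1}+\|e'-\tilde e\|+\|\sigma'-\tilde\sigma\|\lesssim\|E'\tilde e-\tilde\sigma\|+\|\omega\sqrt{G_e}\| .$$

*Proof.* Let $f=e(\delta u-\varphi_e)$. Then $e'-\tilde e=f-\chi_e$, and
$$\delta\sigma-T\sigma=E'(f-\chi_e)+(E'\tilde e-\tilde\sigma).$$
Test with $f$, and use $\int\delta\sigma\cdot f=0$, (3.5) and (3.6). □

### 3.3. A comparison inequality

Fix $Q\in\mathcal Q$ on which $e\not\equiv0$. Put $P=(p,\mu e)$ and
$$w=\sqrt{G_P/G_e}\ \ge\mu,\qquad F=\sqrt{G_eG_P}=wG_e .$$
The weight $w$ measures the local size of the adjoint state relative to the state. Note that $G_\sigma\approx G_e$ and $G_z+G_q\lesssim G_P$.

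Let $\beta=N(m-2)/(8m)$. From now on $\sqrt h\le r\le\eta^{n_0}$, where $n_0$ is a large constant. We distinguish two cases:
$$\text{case 1: }(f_1,f_2)=(e,p),\qquad\qquad\text{case 2: }(f_1,f_2)=(\sigma,q).$$

**LEMMA 3.4.** *Let $\theta$ be supported in a cube of side $\sqrt r$ that lies in $Q$ at distance at least $r^\beta$ from $\partial Q$. Assume that $w\approx w_*$ on $\mathsf S$ for some number $w_*$. Let $\hat E$ be measurable with values in $\mathcal K$ and $\operatorname{Tr}\hat E\le\operatorname{Tr}\bar E$. Put $\hat R_1=\hat E\bar e-\bar\sigma$ and $\hat R_2=\hat E\bar p-\bar q$. In either case, for all $\delta\in(0,1)$,*
$$\int\theta\big(\bar p\cdot\hat R_1+\operatorname{Cov}(\sigma,H\sigma)\big)\le\frac C\delta\int\theta w|\hat R_1|^2+\delta\int\theta\frac{|\hat R_2|^2}w+\frac C\delta\,\mathsf E,$$
*where*
$$\mathsf E=\int_{\mathsf S}\Big(wO_{f_1}+\frac{O_{f_2}}w\Big)+\int_{\mathsf S'}\Big(wV_{f_1}+\frac{V_{f_2}}w\Big)+C_\theta\mathsf K+\eta^{-C}r^\beta\int_{\mathsf S}|e|^2,$$
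$$\mathsf K=\int\omega\sqrt{F\,(wV_e+V_z/w)}+\int\omega^2F .$$

*Proof. Step 1: the competitor.* At each point $y$ define a random tuple $(\mathbf E,\mathbf e,\boldsymbol\sigma,\mathbf p,\mathbf q,\mathbf z)$ as follows. With probability $1-\bar\theta(y)$ it equals $(E,e,\sigma,p,q,z)(y)$. Otherwise it equals $(\hat E,\bar e,\bar\sigma,\bar p,\bar q,\bar z)(x)$, where $x\in B_r(y)$ has density $\theta(x)/|B_r|$. Then $\mathbb E\mathbf f=\tilde f$ for each field $f$. Put
$$E'=\mathbb E\,\mathbf E\quad\text{in case 1},\qquad E'=(\mathbb E\,\mathbf E^{-1})^{-1}\quad\text{in case 2}.$$
In both cases $\varepsilon I\preceq E'\preceq\mathbb E\mathbf E$. Also $v(\mathbb E\mathbf E)-v(E)=\int\theta\operatorname{Tr}(\hat E-\bar E)\le0$. So $E'$ is admissible.

Write $\mathbf R_1=\mathbf E\mathbf e-\boldsymbol\sigma$, $\mathbf R_2=\mathbf E\mathbf p-\mathbf q$, $R_1=E'\tilde e-\tilde\sigma$ and $R_2=E'\tilde p-\tilde q$. Define
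$$\mathsf U=\int\mathbb E\big(|\mathbf R_1|^2+|\mathbf f_1-\tilde f_1|^2\big)+\int\omega^2G_e,\qquad\mathsf P=\int\mathbb E\big(|\mathbf R_2|^2+|\mathbf f_2-\tilde f_2|^2\big).$$
By Fubini's theorem $\int\mathbb E|\mathbf R_i|^2=\int\theta|\hat R_i|^2$. Separating the points near which $\theta\equiv1$ gives
$$\int\mathbb E|\mathbf f-\tilde f|^2\lesssim\int_{\mathsf S}O_f+\int_{\mathsf S'}V_f. \tag{3.7}$$
Moreover
$$R_1=\mathbb E[\mathbf R_1-\mathbf E(\mathbf e-\tilde e)]\ \text{ in case 1},\qquad E'^{-1}R_1=\mathbb E[\mathbf E^{-1}(\mathbf R_1+\boldsymbol\sigma-\tilde\sigma)]\ \text{ in case 2}, \tag{3.8}$$
and likewise for $R_2$. Hence $\|R_1\|^2\lesssim\mathsf U$ and $\|R_2\|^2\lesssim\mathsf P$. The quantities in Lemma 3.3 are therefore $\lesssim\sqrt{\mathsf U}$.

*Step 2: the remote terms in (3.2).* Let $\mathsf m=\int_{\mathsf S}|e|^2$. By (2.3), $\mathsf m\lesssim r^{4\beta}$. The function $\delta u$ solves $a_{E'}(\delta u,\varphi)=-\int(E'-E)e\cdot e(\varphi)$. The energy estimate, Lemma 2.3 and Hölder's inequality give
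$$\|\delta u\|_{H^1}^2+\|\delta\sigma\|^2\lesssim\mathsf m,\qquad\|\delta u\|_{W^{1,m'}}+\|\delta\sigma\|_{\mathcal L^{m'}}\lesssim r^{2\beta}\sqrt{\mathsf m}.$$
Consequently $\|\delta u\|_{\mathcal L^2(\Sigma)}+\sum_{Q'\in\mathcal Q}|\delta s_{Q'}|\lesssim\eta^{-C}r^{2\beta}\sqrt{\mathsf m}$.

Take $0\le\zeta\le1$ equal to $1$ outside $Q$ and to $0$ near $\mathsf S$, with $|\nabla\zeta|\lesssim r^{-\beta}$. Testing with $\Pi_h(\zeta\,\delta u)$ and using (2.2) yields
$$\|\delta\sigma\|^2_{\Omega\setminus Q}\lesssim r^{-\beta}(r^{2\beta}+h)\,\mathsf m .$$
So the last two terms of (3.2), and the part of its second integral outside $Q$, are $\lesssim\eta^{-C}r^\beta\mathsf m$.

*Step 3: expansion.* Inserting the definitions of $R_1$ and $R_2$ into $\int\tilde p\cdot(E'e'-\sigma')=0$ gives
$$\int(q\cdot\delta e-p\cdot\delta\sigma)=-\int\tilde p\cdot R_1-\int(R_2+Tq)\cdot(e'-\tilde e)+\int q\cdot Te-\int p\cdot T\sigma+\int Tp\cdot(\sigma'-\tilde\sigma).$$
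Substitute $p=z-2H\sigma$ in the last two terms, and use
$$e'-\tilde e=e(\delta u-\varphi_e)-\chi_e,\qquad Tz=e(\varphi_z)+\chi_z,\qquad\int e(\varphi_z)\cdot\delta\sigma=0 .$$
By Lemmas 3.2 and 3.3, the terms other than $-\int\tilde p\cdot R_1$ that do not contain $H$ are $\lesssim w_*\mathsf U+\sqrt{\mathsf{UP}}+C_\theta\mathsf K$. The terms containing $H$, together with $\int_Q\delta\sigma\cdot H\delta\sigma$, add up to
$$-2\int\theta\operatorname{Cov}(\sigma,H\sigma)+\int T\sigma\cdot HT\sigma+\int_Q(\sigma'-\tilde\sigma)\cdot H(\sigma'-\tilde\sigma).$$
By Jensen's inequality the middle term is at most $\int\theta\operatorname{Cov}(\sigma,H\sigma)$. The last term is $\lesssim\mu\mathsf U\lesssim w_*\mathsf U$. Since $\mathcal J(E')\ge\mathcal J(E)$, we obtain
$$\int\tilde p\cdot R_1+\int\theta\operatorname{Cov}(\sigma,H\sigma)\lesssim w_*\mathsf U+\sqrt{\mathsf{UP}}+C_\theta\mathsf K+\eta^{-C}r^\beta\mathsf m. \tag{3.9}$$

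*Step 4: the first-order term.* In case 1 use (3.8) and $\mathbf E\tilde p=\mathbf q+\mathbf R_2-\mathbf E(\mathbf p-\tilde p)$. In case 2 use (3.8) and
$$\tilde p\cdot R_1=(\tilde q+R_2)\cdot E'^{-1}R_1,\qquad\mathbf E^{-1}\tilde q=\mathbf p-\mathbf E^{-1}(\mathbf R_2+\mathbf q-\tilde q).$$
Up to $O(\sqrt{\mathsf{UP}})$, the difference $\int\tilde p\cdot R_1-\int\theta\,\bar p\cdot\hat R_1$ then equals $-\int\mathbb E[\mathbf q\cdot(\mathbf e-\tilde e)]$ in case 1, and $\int\mathbb E[\mathbf p\cdot(\boldsymbol\sigma-\tilde\sigma)]$ in case 2. In the latter we may replace $\mathbf p$ by $\mathbf z$ at a cost $O(\mu\mathsf U)$. For any two fields,
$$\int\mathbb E[\mathbf g\cdot(\mathbf f-\tilde f)]=-\int g\cdot Tf-\int Tg\cdot Tf .$$
For the pairs $(q,e)$ and $(z,\sigma)$ this is bounded by $C_\theta\mathsf K$, by (3.6). Now combine (3.9), (3.7) and Young's inequality. □

## 4. Regularity of the optimal stress

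**THEOREM 4.1.** *There are $n_0$, $C$ and $c>0$, independent of $E^0$, $\eta$ and $h$, such that the stress of every minimizer of $\mathcal J$ satisfies*
$$\int_QV_\sigma\le C\eta^{-C}r^c\qquad\text{for all }Q\in\mathcal Q\text{ and }\sqrt h\le r\le\eta^{n_0}.$$

There is nothing to prove if $e\equiv0$ on $Q$, so we keep the setting of Section 3.3. Where $w\gg\mu$, minimality controls the oscillation of strains, and we use case 1. Where $w\approx\mu$, it controls the oscillation of stresses, and we use case 2.

### 4.1. A weighted variance

Let $\xi=\log(w/\mu)\ge0$ and $\varsigma=\min\{1,(\xi-1)_+\}$. Define
$$c_\sigma^2=\mu,\qquad c_e^2=\varsigma^2w,\qquad c_z^2=\varsigma^2/w,\qquad c_q^2=\mu/w^2 .$$
Sums over $f$ run through $\{\sigma,e,z,q\}$. Put $\mathfrak a=\sum_fc_f^2V_f$, so that $\mathfrak a\lesssim F$. Set
$$\mathcal A(r)=\int_Q\mathfrak a,\qquad\mathcal F(r)=\int_Q\big(F-|e||P|\big).$$

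Let $L\ge2$ and $r'=r/L$. In this section a prime marks a quantity at scale $r'$. We have $k_r=\nu*k_{r'}$ with $\nu=k_{r-r'}\approx k_r$. Define
$$\Delta_f(x)=(V_f-\nu*V_f')(x)=\int\nu(x-y)\,|k_{r'}*f(y)-k_r*f(x)|^2dy,$$
$$b(x,y)=\frac{\big(\sqrt{G_P'(y)}-w(x)\sqrt{G_e'(y)}\big)^2}{2w(x)},\qquad b(x)=\int\nu(x-y)\,b(x,y)\,dy=(F-\nu*F')(x),$$
$$\mathcal D=\int_Q\sum_fc_f^2\Delta_f,\qquad\mathcal B=\int_Qb=\mathcal F(r)-\mathcal F(r').$$

Write $[\,\cdot\,]$ for the mean over $B_{r/2}(x)$. The mean of $k_{r'}(\cdot-y)$ over this ball is $\lesssim r^{-N}$ for all $y$. It is $\lesssim k_r(x-y)/L$ for $y\notin B_r(x)$. Applying this to $|f-\bar f(x)|^2$ gives the first two estimates in
$$[V_f']\lesssim\operatorname{Var}f+\frac{V_f}L,\qquad[G_f']\lesssim|\bar f|^2+\operatorname{Var}f+\frac{V_f}L,\qquad|\bar f|^2\lesssim[G_f']+O_f+\Delta_f. \tag{4.1}$$
The third follows from the triangle inequality. Implied constants in Sections 4.1–4.3 do not depend on $L$.

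**LEMMA 4.2.** *Let $\omega_\xi(x)=r\|\nabla\xi\|_{\mathcal L^\infty(B_{5r}(x))}$. Then*
$$(c_f'(y)-c_f(x))^2G_f'(y)\lesssim b(x,y),\qquad F\omega_\xi^2\lesssim b\le F,\qquad0\le\mathcal F(r)\lesssim\mathcal A(r).$$

*Proof.* The weight $c_\sigma$ is constant. The weight $c_e$ is a Lipschitz function of $w^{1/2}$, and $c_z,c_q$ are Lipschitz functions of $w^{-1/2}$, all with constant $3$. The first estimate follows, because $b(x,y)=G_e'(w'-w)^2/(2w)$ and $G_P'=w'^2G_e'$.

By the Cauchy–Schwarz inequality, $\nu*|G_P'-w(x)^2G_e'|\lesssim w\sqrt{bF}$ at $x$. Hence $G_P-w(x)^2G_e$, and $r$ times its gradient, obey this bound on $B_{5r}(x)$. Division by $G_P=wF$ gives $\omega_\xi\lesssim\sqrt{b/F}$.

For the last estimate, fix $x$ and let $\|\cdot\|_x$ be the $\mathcal L^2$ norm with weight $k_r(x-\cdot)$. For every $w_1>0$,
$$0\le F-k_r*(|e||P|)\le\frac1{2w_1}\big\||P|-w_1|e|\big\|_x^2 .$$
Also $\big\||f|-\|f\|_x\big\|_x^2\le2V_f$ for any field $f$.

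If $\xi(x)\ge2$, take $w_1=w(x)$. Since $\|P\|_x=w_1\|e\|_x$, the right-hand side is $\lesssim V_P/w+wV_e\lesssim\mathfrak a$.

If $\xi(x)\le2$, take $w_1=\|(q,\mu\sigma)\|_x/\|\sigma\|_x\approx\mu$. By Lemma 3.1,
$$\big||P|-w_1|e|\big|\lesssim\big||(q,\mu\sigma)|-w_1|\sigma|\big| .$$
So the right-hand side is $\lesssim V_q/\mu+\mu V_\sigma\lesssim\mathfrak a$. Integrate over $Q$. □

### 4.2. Cell problems

Let $Q^\circ$ be the set of points of $Q$ at distance at least $5r$ from $\partial Q$. For a ball $B=B_r(x)\subset Q$, define two subspaces of $\mathcal L^2(B)$:
$$\mathcal Z=\{e(\varphi):\varphi\in\mathcal V_h,\ \varphi=0\text{ outside }B\},\qquad\mathcal Z_*=\Big\{g:\int_Bg\cdot e(\varphi)=0\ \ \forall\varphi\in\mathcal V_h\Big\}.$$
They are orthogonal to each other and to the constants. Put
$$d_f(x)=|B|^{-1}\operatorname{dist}^2(f-\bar f(x),\mathcal Z)\ \text{ for }f=e,z,\qquad d_f(x)=|B|^{-1}\operatorname{dist}^2(f-\bar f(x),\mathcal Z_*)\ \text{ for }f=\sigma,q .$$
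We collect the error terms in
$$\mathfrak n=b+\sum_fc_f^2\big(d_f+O_f+\Delta_f+V_f/L\big).$$

**LEMMA 4.3.** *For each $\vartheta>0$ there is $L_0$ such that, if $L\ge L_0$ and $h\le r/L$, then*
$$\int_{Q^\circ}\mathfrak n\le\vartheta\mathcal A(r)+CL(\mathcal D+\mathcal B).$$

*Proof.* Let $f_\varrho$ denote the mean of $f$ over balls of radius $\varrho r$. We claim that for fixed $\varrho,t\in(0,1]$, all large $L$ and all $f$,
$$\sup_{B_{2r}(x)}|f_\varrho-k_r*f(x)|^2\le tV_f(x)+L\Delta_f(x). \tag{4.2}$$
Normalize $x=0$, $r=1$, $k_1*f(0)=0$ and $V_f(0)=1$. The left-hand side is then bounded. So a sequence of counterexamples with $L\to\infty$ has $\Delta_f(0)\to0$, and $k_{1/L}*f\to0$ in $\mathcal L^2_{\rm loc}$. For smooth compactly supported $\psi$ we have $|\psi-k_{1/L}*\psi|\le o(1)k_1$. Hence $f\rightharpoonup0$ in $\mathcal L^2_{\rm loc}$. Then $f_\varrho\to0$ locally uniformly, a contradiction. With $\varrho=1$, (4.2) bounds $O_f$.

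To bound $d_f$, let $t\le1/20$ and $L\ge t^{-3}$. Apply Lemma 3.2 with averaging radius $t^2r$, and with a cut-off that equals $1$ on $B_{(1-2t)r}(x)$ and $0$ outside $B_{(1-t)r}(x)$. Then $\omega\lesssim t$.

If $f$ is compatible, (3.5) shows that $Tf$ lies within $Ct\|f-\bar f(x)\|_B$ of $\mathcal Z$. If $f$ is balanced, it lies within the same distance of $\mathcal Z_*$, because
$$\int Tf\cdot e(\varphi)=\int(f-\bar f(x))\cdot\chi_{e(\varphi)}\lesssim t\,\|f-\bar f(x)\|_B\|e(\varphi)\|_B .$$
Estimating $f-\bar f(x)+Tf$ from the definition of $T$, we get
$$d_f(x)\lesssim\frac1{|B|}\int_{B\setminus B_{(1-3t)r}(x)}|f-\bar f(x)|^2+\sup_B|f_{t^2}-\bar f(x)|^2+t^2\operatorname{Var}f .$$
Average over the center $x$ in a ball of radius $r$. The first term becomes $\lesssim tV_f$. So (4.2) gives $\overline{d_f}\lesssim tV_f+L\Delta_f$.

Finally, $(c_f(x)-c_f(y))^2G_f\lesssim F\omega_\xi^2\lesssim b$ for $|x-y|\le r$. Hence
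$$\int_{Q^\circ}c_f^2d_f\lesssim\int_Qc_f^2(tV_f+L\Delta_f)+\mathcal B .$$
Choose $t$ small and then $L_0$ large. □

The next lemma constructs the material $\hat E$ for Lemma 3.4. Put
$$(d_1,d_2,\mathfrak c)=(d_e,d_z,-\operatorname{Cov}(q,e))\ \text{ in case 1},\qquad(d_1,d_2,\mathfrak c)=(d_\sigma,d_q,\operatorname{Cov}(z,\sigma))\ \text{ in case 2}.$$

**LEMMA 4.4.** *There is a function $\mathfrak g\ge0$ on $Q^\circ$ with*
$$\sum_fc_f^2\operatorname{Var}f\lesssim\mathfrak g+\mu\operatorname{Var}\sigma+\mathfrak n \tag{4.3}$$
*and with the following property. In either case, and for each sufficiently small $t_0>0$, there are measurable $\hat E\in\mathcal K$ with $\operatorname{Tr}\hat E\le\operatorname{Tr}\bar E$, and $\mathfrak g_0\gtrsim\mathfrak g$, such that*
$$w|\hat R_1|^2\lesssim t_0^2\mathfrak g_0+wd_1,\qquad|\hat R_2|^2/w\lesssim t_0^2\mathfrak g_0+d_2/w+\mu\operatorname{Var}\sigma, \tag{4.4}$$
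$$\bar p\cdot\hat R_1\ge t_0\mathfrak g_0+\mathfrak c-C\sqrt{wd_1\,(d_2/w+\mu\operatorname{Var}\sigma)}. \tag{4.5}$$

*Proof.* Fix $x$, and write $\langle\cdot\rangle$ for the mean over $B$.

*Step 1: the Dirichlet tensor.* Let $\pi$ be the projection onto $\mathcal Z$ that is orthogonal for $\langle f\cdot Eg\rangle$. For constant vectors $a$ put $Aa=\langle E(a-\pi a)\rangle$. Then $D=\bar E-A$ satisfies $a\cdot Da=\langle\pi a\cdot E\pi a\rangle$.

Since $\sigma$ and $q$ are balanced, $\pi e=\pi p=0$. So $\psi_1=e-(1-\pi)\bar e$ and $\psi_2=p-(1-\pi)\bar p$ equal $(1-\pi)(e-\bar e)$ and $(1-\pi)(p-\bar p)$. They satisfy
$$\langle|\psi_1|^2\rangle\lesssim d_1,\qquad\langle|\psi_2|^2\rangle\lesssim d_2+\mu^2\operatorname{Var}\sigma \tag{4.6}$$
with the notation of case 1. Furthermore $\bar\sigma-A\bar e=\langle E\psi_1\rangle$ and $\bar q-A\bar p=\langle E\psi_2\rangle$, and
$$\bar p\cdot(\bar\sigma-A\bar e)=\langle(p-\psi_2)\cdot E\psi_1\rangle=\operatorname{Cov}(q,e)-\langle\psi_2\cdot E\psi_1\rangle .$$

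*Step 2: the Neumann tensor.* Let $\pi_*$ be the projection onto $\mathcal Z_*$ that is orthogonal for $\langle f\cdot E^{-1}g\rangle$. Put $A_*^{-1}a=\langle E^{-1}(a-\pi_*a)\rangle$ and $D_*=\langle E^{-1}\rangle-A_*^{-1}\succeq0$.

We have $\pi_*\sigma=0$. Since $E^{-1}q=z-2H\sigma$ and $z\perp\mathcal Z_*$, we also have $\langle|\pi_*q|^2\rangle\lesssim\mu^2\operatorname{Var}\sigma$. Hence $\psi_1=\sigma-(1-\pi_*)\bar\sigma$ and $\psi_2=q-(1-\pi_*)\bar q$ satisfy (4.6) with the notation of case 2. Now $\bar e-A_*^{-1}\bar\sigma=\langle E^{-1}\psi_1\rangle$ and $\bar p-A_*^{-1}\bar q=\langle E^{-1}\psi_2\rangle$, and
$$\bar q\cdot(\bar e-A_*^{-1}\bar\sigma)=\operatorname{Cov}(z,\sigma)-2\langle H(\sigma-\bar\sigma)\cdot\psi_1\rangle-\langle\psi_2\cdot E^{-1}\psi_1\rangle .$$

Let $A_0=A$ in case 1 and $A_0=A_*$ in case 2. Since $\mu\le w$, Steps 1 and 2 prove (4.4) and (4.5) for $\hat E=A_0$ and $\mathfrak g_0=0$. With $\tilde D=A_*D_*A_*$, they also give
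$$\begin{aligned}\operatorname{Var}e&\lesssim\bar e\cdot D\bar e+d_e,&\operatorname{Var}z+\operatorname{Var}p&\lesssim\bar p\cdot D\bar p+d_z+\mu^2\operatorname{Var}\sigma,\\ \bar e\cdot\tilde D\bar e&\lesssim\operatorname{Var}\sigma,&\operatorname{Var}q&\lesssim\bar p\cdot\tilde D\bar p+d_q+\mu^2\operatorname{Var}\sigma.\end{aligned} \tag{4.7}$$

The orthogonality of $\mathcal Z$, $\mathcal Z_*$ and the constants yields $2a\cdot a'\le a\cdot Aa+a'\cdot A_*^{-1}a'$. Hence $A_*\preceq A\preceq\bar E$. With $Y=\bar E-\varepsilon I$ we have
$$\varepsilon^{-2}(A_*-\varepsilon I)\succeq\varepsilon^{-1}I-A_*^{-1}\succeq\varepsilon^{-1}I-\langle E^{-1}\rangle\succeq(\varepsilon\bar\rho)^{-1}Y .$$
Together with $D_*\preceq\varepsilon^{-1}I-A_*^{-1}$, this shows that
$$cY\preceq A_0-\varepsilon I\preceq Y-D,\qquad D+\tilde D\preceq CY. \tag{4.8}$$

*Step 3: the weight is the local ratio.* Put $\mathfrak n_1=\mathfrak n+\mu\operatorname{Var}\sigma$. We claim that $w[G_e']$ and $w|\bar e|^2$ are comparable up to an additive error $C\mathfrak n_1$, and that the same is true of $[G_p']/w$ and $|\bar p|^2/w$.

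If $\xi\ge2$, this follows from (4.7) and from (4.1) for $f=e,p$. If $\xi\le2$, then $w\approx\mu$, and we use (4.1) for $f=\sigma,q$. Here $G_\sigma'\approx G_e'$ and $G_q'\approx G_p'$, while Step 2 compares $\bar\sigma,\bar q$ with $\bar e,\bar p$.

Next, $[b(x,\cdot)]\lesssim b(x)$ and
$$G_p'\le2w^2G_e'+4wb(x,\cdot),\qquad w^2G_e'\le2G_p'+2\mu^2G_e'+4wb(x,\cdot).$$
If $\xi\ge1$, the term $2\mu^2G_e'$ can be absorbed. So there is $C_0\ge1$ with
$$|\bar p|^2/w\le C_0(w|\bar e|^2+\mathfrak n_1),\qquad w|\bar e|^2\le C_0(|\bar p|^2/w+\mathfrak n_1)\ \text{ if }\xi\ge1 .$$
Put $\lambda=|\bar p|/(w|\bar e|)$, with $\lambda=\infty$ if $\bar e=0$, and put $\lambda_0=\sqrt{2C_0}$. Then
$$w|\bar e|^2+|\bar p|^2/w\lesssim\mathfrak n_1\qquad\text{if }\lambda>\lambda_0,\text{ or if }\xi\ge1\text{ and }\lambda<1/\lambda_0. \tag{4.9}$$

*Step 4: spending the slack.* Unless $0<\lambda\le\lambda_0$, take $\hat E=A_0$ and $\mathfrak g=\mathfrak g_0=0$. Then (4.3) follows from (4.7) and (4.9), since $\varsigma=0$ for $\xi\le1$.

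Now let $0<\lambda\le\lambda_0$. Use the frame of (3.3) for the directions $\hat e,\hat p$ of $\bar e,\bar p$. Put $Y^0=A_0-\varepsilon I$ and
$$X=(\operatorname{Tr}Y)\,n_+n_+^\top-Y^0,\qquad\gamma_0=\hat p\cdot X\hat e,\qquad\gamma=\cos^2\!\alpha\operatorname{Tr}D+\sin^2\!\alpha\,Y_{--}.$$
By (3.3) and (4.8), $\gamma_0\gtrsim\gamma$. Since $0\preceq Y^0\preceq Y$, we have $|Xn_+|^2\lesssim\operatorname{Tr}Y-Y^0_{++}$ and $|Xn_-|^2\lesssim Y^0_{--}$. Hence $|X\hat e|^2+|X\hat p|^2\lesssim\gamma_0$. For $t_0\le1/\lambda_0$ define
$$\hat E=A_0+t_0\lambda X,\qquad\mathfrak g_0=\gamma_0|\bar p|^2/w,\qquad\mathfrak g=\gamma|\bar p|^2/w .$$
The matrix $\hat E$ is a convex combination of $A_0$ and $\varepsilon I+(\operatorname{Tr}Y)n_+n_+^\top$. So it lies in $\mathcal K$, and its trace is at most $\operatorname{Tr}\bar E$. Moreover
$$\bar p\cdot(\hat E-A_0)\bar e=t_0\mathfrak g_0,\qquad w|(\hat E-A_0)\bar e|^2+|(\hat E-A_0)\bar p|^2/w\lesssim t_0^2\mathfrak g_0 .$$
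This proves (4.4) and (4.5).

Finally, (4.8) and $\hat p=\hat e-2\sin\alpha\,n_-$ give
$$\hat e\cdot D\hat e+\hat p\cdot D\hat p\lesssim\gamma,\qquad\hat p\cdot\tilde D\hat p\lesssim\hat e\cdot\tilde D\hat e+\gamma .$$
Therefore
$$\bar p\cdot D\bar p/w\lesssim\mathfrak g,\qquad w\,\bar e\cdot D\bar e\lesssim\mathfrak g/\lambda^2,\qquad\mu\,\bar p\cdot\tilde D\bar p/w^2\lesssim\mathfrak g+\mu\operatorname{Var}\sigma .$$
With (4.7) this gives (4.3). When $\lambda<1/\lambda_0$, the middle bound is replaced by (4.9) or by $\varsigma=0$. All choices can be made measurably in $x$. □

### 4.3. The Caccioppoli inequality

**LEMMA 4.5.** *For $\vartheta\in(0,\frac14)$,*
$$\int_Q\sum_fc_f^2\operatorname{Var}f\lesssim\vartheta\mathcal A(r)+\int_{Q^\circ}\mathfrak n+C_\vartheta\big(\mathcal B+\eta^{-C}r^c\big),$$
*where only $C_\vartheta$ depends on $\vartheta$.*

*Proof.* Insert (4.4), (4.5) and (3.4) into Lemma 3.4. By (3.6), $|\int\theta\mathfrak c|\le C_\theta\mathsf K$. Choose $\delta$ small enough to absorb the terms $\mu\operatorname{Var}\sigma$ on the right. Then choose $t_0$ small enough to absorb the terms $t_0^2\mathfrak g_0$. For every cut-off as in Lemma 3.4 we obtain
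$$\int\theta(\mathfrak g+\mu\operatorname{Var}\sigma)\lesssim\int\theta(wd_1+d_2/w)+\mathsf E. \tag{4.10}$$

We sum (4.10) over a partition by the size of $w$. Let $\phi(t)=\min\{1,t_+/\vartheta\}$ and $\tau\in[3,4]$. Put
$$\theta_0=1-\phi(\xi-\tau),\qquad\theta_j=\phi(\xi-\tau-j+1)-\phi(\xi-\tau-j)\quad(j\ge1).$$
These functions sum to $1$.

Take also a grid of cubes of side $\sqrt r$, and keep those cubes in $Q$ at distance at least $r^\beta$ from $\partial Q$. In the $i$th cube let $\zeta_i$ vanish within $10r$ of the boundary and equal $1$ beyond $11r$, with $|\nabla\zeta_i|\le1/r$.

Apply (4.10) to $\theta=\zeta_i\theta_j$, in case 2 for $j=0$ and in case 1 for $j\ge1$. Since $\omega_\xi\lesssim1$, we have $w\approx\mu\exp(j)$ on $\mathsf S$, and the sets $\mathsf S$ have bounded overlap. Sum over $i$ and $j$, and average over $\tau$.

The last term of $\mathsf E$ contributes $\eta^{-C}r^\beta$. All other integrands on the right are at most $C_\vartheta F$, and $\|F\|_{\mathcal L^{m/2}(Q)}\lesssim\eta^{-C}$. The part $h/r\le r$ of $\omega$ contributes $C_\vartheta\eta^{-C}r$. For the rest we distinguish three kinds of points.

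* Points within $20r$ of the faces of the small grid, or within $2r^\beta$ of $\partial Q$, form a set of measure $\lesssim r^\beta$. By Hölder's inequality they contribute $C_\vartheta\eta^{-C}r^c$.
* At points with $5\omega_\xi\ge\vartheta$ we have $F\le C_\vartheta b$ by Lemma 4.2. They contribute $C_\vartheta\mathcal B$.
* At every other point, $\xi$ differs from $\xi(x)$ by less than $\vartheta$ on $B_{5r}(x)$.

Consider a point of the third kind in $\mathsf S$. If $j\ge1$, then $\xi\ge2$ and $\varsigma=1$. If $j=0$, then $w\approx\mu$. In both cases the terms with $d_1,d_2,O_{f_1},O_{f_2}$ are $\lesssim\mathfrak n$, and $wV_{f_1}+V_{f_2}/w\lesssim\mathfrak a$.

Such a point lies in $\mathsf S'$ only if $\xi\ge2$ and $\operatorname{dist}(\xi-\tau,\mathbb Z)\le2\vartheta$. After averaging over $\tau$, the integrals over $\mathsf S'$ therefore contribute $C\vartheta\mathcal A(r)$. The gradient part of $\omega$ is supported in $\mathsf S'$ and is at most $C_\vartheta\omega_\xi$. So the integrand of $C_\theta\mathsf K$ is bounded by
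$$C_\vartheta\big(\omega_\xi\sqrt{F\mathfrak a}+\omega_\xi^2F\big)\le\vartheta\mathfrak a+C_\vartheta b .$$

Outside the first set, $\sum_{i,j}\zeta_i\theta_j=1$, and (4.3) completes the estimate. On the first set use $\sum_fc_f^2\operatorname{Var}f\lesssim F$. □

### 4.4. Proof of Theorem 4.1

Write $\mathcal A(r')=\int_Q[\mathfrak a']$ and replace $c_f'(y)$ by $c_f(x)$ using Lemma 4.2. By (4.1),
$$\mathcal A(r')\lesssim\int_Q\sum_fc_f^2\operatorname{Var}f+\mathcal A(r)/L+\mathcal B .$$
Apply Lemmas 4.5 and 4.3. Fix $\vartheta$ small, then $L$ large, and then $n_0$ so large that $h/r\le r\le1/L$. This gives
$$\mathcal A(r')\le\tfrac12\mathcal A(r)+C_1(\mathcal D+\mathcal B)+C\eta^{-C}r^c \tag{4.11}$$
with $C_1\ge1$.

Now write $\mathcal A(r')=\int_Q\nu*\mathfrak a'$ instead. Lemma 4.2 and Young's inequality give
$$\Big(1-\frac1{4C_1}\Big)\mathcal A(r')\le\mathcal A(r)-\mathcal D+C\mathcal B .$$
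Multiply by $C_1$ and add (4.11). The term $\mathcal D$ cancels. With $\varkappa=(C_1+\frac12)/(C_1+\frac34)<1$ we obtain
$$\mathcal A(r')\le\varkappa\mathcal A(r)+C_2\big(\mathcal F(r)-\mathcal F(r')\big)+C\eta^{-C}r^c .$$

Put $\Psi=\mathcal A+C_2\mathcal F$. Since $0\le\mathcal F\lesssim\mathcal A$, there is a constant $\varkappa_1<1$ such that
$$\Psi(r/L)\le\varkappa_1\Psi(r)+C\eta^{-C}r^c\qquad(\sqrt h\le r\le\eta^{n_0}).$$
Also $\Psi\lesssim\int_QF\lesssim\eta^{-C}$ at every scale. Iteration yields $\Psi(r)\lesssim\eta^{-C}r^c$ with new constants. Since $\mathcal A(r)\ge\mu\int_QV_\sigma$ and $\mu\ge\eta^{2N+2}$, the theorem follows. □

## 5. Discretization and convergence analysis

### 5.1. Smoothing the design

**PROPOSITION 5.1.** *There are $n_1$, $C$ and $c>0$ with the following property. Let $\eta\le\frac12$ and $0\le h\le\eta^{2n_1}$, with $M$ positive definite if $h>0$. For every $E^0\in\mathcal E^\varepsilon$ there is $E^\sharp\in\mathcal E^\varepsilon$, with $v(E^\sharp)\le v(E^0)$ and Lipschitz constant at most $C\eta^{-n_1}$, whose $h$-state reproduces that of $E^0$ up to $C\eta^c$.*

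*Proof.* Let $E$ minimize $\mathcal J$. We first show that its state reproduces that of $E^0$. By (3.1), Poincaré's inequality on the cubes of $\mathcal Q$, and the trace inequality in the remaining boundary strip, $\|u-u^0\|_\star\lesssim\sqrt\eta$. A set $O\in\mathcal O$ is a union of cubes of $\mathcal Q$ and a set of measure $\lesssim\eta$. So (3.1) and (2.3) give the stress inequality in (2.1) with $\delta=C\eta^c$.

Take $r=\eta^{n_1}$, with $n_1\ge\max\{n_0,2\}$ so large that Theorem 4.1 gives $\sum_Q\int_QV_\sigma\lesssim\eta$. Extend $E$ by $\varepsilon I$ outside $\Omega$, and define $E^\sharp$ as the inverse of the double ball average of $E^{-1}$. Its Lipschitz constant is $\lesssim1/r$, and $\varepsilon I\preceq E^\sharp\preceq\bar{\bar E}$. Hence $E^\sharp$ takes values in $\mathcal K$, and $v(E^\sharp)\le v(E)$.

Apply Lemma 3.3 to $E'=E^\sharp$. Use a cut-off that equals $1$ on $\bigcup Q$ beyond distance $11r$ from $\Sigma$, with $|\nabla\theta|\le1/r$. On $\mathsf S\setminus\mathsf S'$ we have $\tilde e=\bar{\bar e}$ and $\tilde\sigma=\bar{\bar\sigma}$. There $\tilde e-(E^\sharp)^{-1}\tilde\sigma$ is the covariance of $E^{-1}$ and $\sigma$ under the double average, so it is $\lesssim\sqrt{V_\sigma}$. The rest of $\Omega$ has measure $\lesssim\eta$. By (2.3), the right-hand side in Lemma 3.3 is therefore $\lesssim\eta^c$.

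Finally, $\|T\sigma\|^2\le\int\theta\operatorname{Var}\sigma\lesssim\eta$. The function $\varphi_e$ vanishes on $\partial\Omega$ and satisfies $\|\varphi_e\|\lesssim r$. Thus the state $(u^\sharp,\sigma^\sharp)$ of $E^\sharp$ obeys $\|u^\sharp-u\|_\star+\|\sigma^\sharp-\sigma\|\lesssim\eta^c$. □

### 5.2. Discretization of the state equation

**LEMMA 5.2.** *Suppose that $E\in\mathcal E^\varepsilon$ has Lipschitz constant $\lesssim\kappa^{-1/2}$ and $h\le\kappa$, or that $E\in\mathcal E^\varepsilon_\kappa$ and $h\le\kappa^2$. Then the exact state and the $h$-state of $E$ differ by $O(\kappa^c)$ in $H^1\times\mathcal L^2$.*

*Proof.* We may assume that $h>0$ is small. Let $u$ be the exact displacement and $t=h^{3/4}$. Let $O$ be the $t$-neighborhood of $\partial\Omega$ in the first situation, and of the faces of the design mesh in the second. In both, $|O|\lesssim\kappa^{1/2}$.

Interior regularity gives $\|\nabla^2u\|\lesssim\kappa^{-1/2}+1/t$ on the element patches that meet $\Omega\setminus O$. On the remaining elements use the stability of $\Pi_h$ and (2.3). Hence
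$$\|u-\Pi_hu\|_{H^1}\lesssim h\kappa^{-1/2}+h^{1/4}+\kappa^{(1/2-1/m)/2}.$$
Céa's lemma concludes the proof. □

### 5.3. Proofs of the main results

*Proof of Theorem 2.1.* By enlarging $C$ we may assume that $\kappa$ is small. Put $\eta=\kappa^{1/(2n_1)}$.

For (i), apply Proposition 5.1 to the exact state of $E$. The resulting $E^\sharp$ has Lipschitz constant $\lesssim\kappa^{-1/2}$. By Lemma 5.2, its exact state and its $h$-state differ by $O(\kappa^c)$. Let $E_\kappa$ consist of the cell averages of $E^\sharp$. Then $E_\kappa\in\mathcal E^\varepsilon_\kappa$, $v(E_\kappa)=v(E^\sharp)$ and $\|E_\kappa-E^\sharp\|_{\mathcal L^\infty}\lesssim\kappa^{1/2}$. So the $h$-states of $E_\kappa$ and $E^\sharp$ differ by $O(\kappa^{1/2})$ in $H^1\times\mathcal L^2$. Adding the three errors proves (i).

For (ii), suppose first that $M$ is positive definite. Apply Proposition 5.1 to the $h$-state of $E_\kappa$, take $E=E^\sharp$, and use Lemma 5.2. If instead $h\le\kappa^2$, take $E=E_\kappa$ and use Lemma 5.2 directly. □

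*Proof of Theorem 2.2.* The replacements in Theorem 2.1 increase $J$ and each $g_i$ by at most $C\kappa^s$. This gives (i) and the first assertion of (iii).

The replacement of a feasible design has penalty $O(\kappa^s)$. So the penalized minimum is at most $j(0)+C\kappa^s$. Since $J$ is bounded on the set of states, (ii) follows.

Under the assumption of (iii) we have
$$j(t+C\kappa^s)-C\kappa^s\le j_{\kappa h}(t)\le j(t-C\kappa^s)+C\kappa^s .$$
The monotone function $j$ is differentiable at almost every point where it is finite. At these points the last assertion follows. □

**REMARK 5.3.** For large $K_0$, the family $\mathcal O$ contains all cubes in $\Omega$. So a design with $\sigma\cdot M\sigma\le s_\sigma$ almost everywhere has a discrete replacement that satisfies this bound in the mean, up to $C\kappa^{s/2}$, on every cube of side at least $\kappa^{s/(2N)}$. We do not obtain such a bound on single elements.

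**REMARK 5.4.** The exponent $s$ depends on $\varepsilon$ and $\bar\rho$, and we have not computed it. The results concern values and states of global minimizers; they give no rate for the designs, which need not be unique. We do not know whether Theorem 2.1(ii) holds for the three-dimensional von Mises matrix when $h=\kappa$. The only step of the proof that is unavailable there is (3.4).
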